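# Optimal superlinear rates without second derivatives for a class of nonsmooth optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Hilbert space problems in which a differentiable, possibly nonconvex function is minimized together with a Tikhonov term and a convex term. The gradient of the first function is assumed to be Lipschitz continuous into a compactly embedded space. This gradient and the proximal map of the convex term need only be directionally differentiable at the solution, so there may be no Hessian to approximate.

We construct a deterministic method that evaluates only the gradient and the proximal map. For suitable parameters it converges locally to every local solution with quadratic growth, r-superlinearly in the number $k$ of evaluations. Suppose in addition that the directional derivatives have Hölder remainders and that the Kolmogorov widths of the difference quotients of the gradient are $O(n^{-p})$. Then the error is at most $k^{-(p-o(1))k}$. This is the rate of conjugate gradients on unconstrained quadratic problems. No deterministic method based on values, gradients and Hessian-vector products has a better worst-case exponent. We apply the result to sparse control of the heat equation with control bounds and a penalized state constraint.

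**Keywords** Nonsmooth optimal control · superlinear convergence · directional differentiability · Kolmogorov widths · oracle complexity

**Mathematics Subject Classification** 49J52 · 49M15 · 65K05 · 90C48 · 90C60

## 1 Introduction

This paper concerns the number of gradient evaluations that are needed to solve

$$\min_{u\in U}\ J(u):=\hat f(u)+\frac\gamma2\|u\|^2+\varphi(u). \tag{P}$$

The space $U$ is a Hilbert space, $\gamma$ is positive, $\varphi$ is convex, and $\hat f$ is continuously differentiable. In a typical control problem $\varphi$ encodes sparsity and control bounds, while

$$\hat f(u)=\frac12\|y(u)-y_d\|_{L^2}^2+\frac\nu2\|\max(0,y(u)-y_b)\|_{L^2}^2$$

tracks the solution $y(u)$ of a PDE and penalizes violations of a state bound. Each evaluation of $\nabla\hat f$ then costs two PDE solves. For $\nu>0$ the gradient is in general not differentiable.

Mannel and Rund [8] showed that (P) can be solved superlinearly without Hessian-vector products. Their hybrid method approximates $\nabla^2\hat f$ by Broyden updates and uses generalized derivatives of the proximal map. It requires a Hölder continuous Hessian, a semismooth proximal map, and a good initial approximation of the Hessian. Two questions remain. Is a Hessian needed at all? And how many PDE solves does nonsmoothness cost, compared with an unconstrained quadratic problem?

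We answer both questions for local solutions with quadratic growth, provided that $\nabla\hat f$ is Lipschitz continuous into a compactly embedded space. If $\nabla\hat f$ and the proximal map are directionally differentiable at the solution, then a method that evaluates only these two maps converges locally r-superlinearly per evaluation. Under a Hölder bound for the remainders and a decay $n^{-p}$ of certain widths, it reaches accuracy $\epsilon$ within

$$(1+o(1))\,\frac{\log(1/\epsilon)}{p\,\log\log(1/\epsilon)}$$

evaluations (Theorem 1). The method does not know $p$ or the embedded space. For convex quadratic $\hat f$ the widths are the eigenvalues of the Hessian, and the bound is that of the conjugate gradient method, cf. [17]. It cannot be improved in the worst case, even for $\varphi=0$ (Theorem 2). On this class of problems, nonsmoothness therefore costs nothing to leading order.

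The method builds no model of the derivative. Instead it measures linear functionals of the solution $\bar u$. To see how, let $\psi$ have a Lipschitz gradient and be positively homogeneous of degree two about $\bar u$. Euler's identity and the trapezoidal rule give

$$(\nabla\psi(u),u'-\bar u)-(\nabla\psi(u'),u-\bar u)=O(\|u-u'\|^2).$$

This is a *linear* equation for $\bar u$, however many kinks $\nabla\psi$ has. Summing such equations along a damped iteration yields a hyperplane that almost contains $\bar u$ and has an almost prescribed normal. We run a fixed-point iteration on the intersection of these hyperplanes. Slow steps of this iteration reveal new normals, and a volume argument limits how often they can occur.

Superlinear convergence of Broyden's method for smooth equations in Hilbert space is studied in [5]. For nonsmooth equations in $\mathbb R^n$, $n\ge2$, the secant methods of [6, 12] rely on a known composite structure with smooth parts. The proximal SR1 methods of [16] have global rates up to $(C/\sqrt k)^{k/2}$, but they need a Lipschitz Hessian and $C$ grows with the dimension. The recent methods of [1] and [4] use generalized Hessians and higher-order models, respectively. We know of no published dimension-free superlinear rate per gradient evaluation that covers a gradient which is nondifferentiable at the solution.

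Several of our ingredients have predecessors. Jacobson and Oksman [7] used Euler's identity to obtain linear equations for the minimizer of a homogeneous model in $\mathbb R^n$. The closest nonsmooth work is that of Charisopoulos and Davis [2]. They intersect up to $n$ hyperplanes per superlinear step to minimize sharp semismooth functions on $\mathbb R^n$ with known optimal value. Iterating on the complement of an adaptively grown subspace is the idea of the recursive projection method [14]. The comparison of volumes with widths is familiar from greedy reduced basis methods [3].

Section 2 fixes the notation. Section 3 contains the assumptions, the algorithm, its analysis and the lower bound. Section 4 treats the control of the heat equation, and Section 5 concludes.

## 2 Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of the real Hilbert space $U$. Open balls in $U$ are denoted by $\mathbb B_R(u)$, and $\Pi_A$ is the projection onto a closed convex set $A$.

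After dividing $J$ by $\gamma$ we may assume $\gamma=1$. Let $P:=\operatorname{Prox}_\varphi$ and $g:=\frac12\|\cdot\|^2+\varphi$. Then

$$u=P(q)\iff q\in\partial g(u),\qquad \|P(q)-P(q')\|^2\le(q-q',P(q)-P(q')). \tag{1}$$

A map $F:U\to U$ is *directionally differentiable* at $x$ if $\lim_{s\downarrow0}(F(x+sh)-F(x))/s$ exists for every $h\in U$. The limit is positively homogeneous in $h$. If $F$ is Lipschitz near $x$, then the limit has the same Lipschitz constant, and the convergence is uniform on compact sets of directions.

The *Kolmogorov widths* of a bounded set $\mathcal K\subset U$ are

$$\delta_n(\mathcal K):=\inf_{\dim X\le n}\ \sup_{v\in\mathcal K}\operatorname{dist}(v,X),$$

where $X$ ranges over linear subspaces. They tend to zero if $\mathcal K$ is relatively compact. If $\mathcal K$ is the image of the unit sphere under a compact linear operator, then $\delta_n(\mathcal K)$ is the $(n+1)$st singular value of that operator.

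## 3 Problem setting, algorithm, and convergence results

### 3.1 Problem setting and algorithm

As in [8] we use Robinson's normal map [13],

$$H(q):=q+\nabla\hat f(P(q)).$$

**Assumption 1** *There are $\bar u\in U$, $R\in(0,\infty]$ and $L,\kappa\ge1$ such that the following holds with $\bar q:=-\nabla\hat f(\bar u)$.*

1) *The function $\varphi$ is proper, convex and lower semicontinuous, and $\hat f:U\to\mathbb R$ is continuously differentiable. The value $J(\bar u)$ is finite and is the minimum of $J$ on $\mathbb B_R(\bar u)$.*
2) *There is a Banach space $Q$, compactly embedded in $U$ with $\|\cdot\|\le\|\cdot\|_Q$, such that*
$$\|\nabla\hat f(u)-\nabla\hat f(u')\|_Q\le L\|u-u'\|\qquad\text{for all }u,u'\in\mathbb B_R(\bar u).$$
3) *As maps from $U$ to $U$, $\nabla\hat f$ is directionally differentiable at $\bar u$ and $P$ is directionally differentiable at $\bar q$.*
4) *The error bound $\|q-\bar q\|\le\kappa\|H(q)\|$ holds for all $q\in\mathbb B_R(\bar q)$.*

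**Remark 1** Condition 1) implies $\bar u=P(\bar q)$ and $H(\bar q)=0$. In 2), only differences of gradients have to belong to $Q$. Condition 4) follows from quadratic growth, see Lemma 2. Compactness of the embedding and directional differentiability of $P$ are not part of the abstract assumptions of [8], but they hold for the model problem studied there.

Two quantities determine the rate. Let $D$ and $P'$ be the directional derivatives in 3), and set

$$c(a):=\nabla\hat f(\bar u+a)-\nabla\hat f(\bar u),\qquad b(h):=P(\bar q+h)-\bar u.$$

For $0<t<R$ let $\omega(t)$ be the smallest number such that

$$\|c(a)-D(a)\|\le\omega(t)\|a\|\ \text{ if }\|a\|\le t,\qquad \|b(h)-P'(h)\|\le\omega(t)\|h\|_Q\ \text{ if }\|h\|_Q\le t.$$

The function $\omega$ is nondecreasing. The second quantity is the sequence of widths of

$$\mathcal K_t:=\left\{\frac{\nabla\hat f(u)-\nabla\hat f(u')}{\|u-u'\|}:\ u,u'\in\mathbb B_t(\bar u),\ u\ne u'\right\}.$$

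For the explicit rate we require constants $c_0,p,\theta>0$ with

$$\omega(t)\le c_0t^\theta,\qquad \delta_n(\mathcal K_t)\le c_0(n^{-p}+t^\theta)\qquad\text{for all }n\ge1\text{ and all small }t>0. \tag{2}$$

**Remark 2** The second inequality in (2) holds if the unit ball of $Q$ has widths $O(n^{-p})$. It also holds if $\hat f$ has a Hölder continuous Hessian whose singular values at $\bar u$ are $O(n^{-p})$.

We now describe the building blocks of the method. The fixed-point map and its residual are

$$\Phi(x):=P(-\nabla\hat f(x)),\qquad \operatorname{res}(x):=\|x-\Phi(x)\|.$$

We fix a step size $0<\tau\le1/(1+L)$ and consider the damped iteration

$$z_{i+1}:=z_i-\tau H(z_i). \tag{3}$$

For $T\in\mathbb N$ let $\Psi_T(x):=P(z_T)$, where $z_0=-\nabla\hat f(x)$.

Given $x$, a direction $v$, a radius $\rho>0$ and $T\in\mathbb N$, we compute a hyperplane $\{u:(w,u)=\zeta\}$ as follows. Let $q:=-\nabla\hat f(x)$, run (3) from $z_0:=q+\rho v$, and put $z_i':=(q+z_i)/2$. Then set

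$$w:=\frac{2\tau}\rho\sum_{i=0}^{T-1}\big[H(z_i)-H(z_i')\big],\qquad \zeta:=\frac{2\tau}\rho\sum_{i=0}^{T-1}\big[(H(z_i),P(z_i'))-(H(z_i'),P(z_i))\big]. \tag{4}$$

The method proceeds in cycles. Each cycle has a level $\ell\in\mathbb N$. Together with a fixed integer $M\ge4$, the level determines

$$m:=2^\ell,\qquad \eta:=2^{-\ell^2}/M,\qquad T:=M\ell^2,\qquad B:=M\ell^3,\qquad S:=\eta^{-2mB}.$$

**Algorithm 1: One cycle**

*Input:* $x\in U$ and a level $\ell$.

1. Let $\varepsilon:=\operatorname{res}(x)$, $\rho:=\min\{S\varepsilon,\sqrt\varepsilon\}$, $A:=U$, $V:=\{0\}$ and $x_B:=x$. Below, $\Pi$ denotes the projection onto the current set $A$, followed by the projection onto the closed ball of radius $\rho$ about $x$.
2. For $j=1,\dots,m$:
   - (a) Let $x_0:=\Pi(x_B)$, and then $x_{i+1}:=\Pi(\Phi(x_i))$ for $i=0,\dots,B-1$.
   - (b) Let $x_*:=x_i$ for an index $i<B$ that maximizes $\operatorname{res}(x_{i+1})/\operatorname{res}(x_i)$.
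   - (c) Let $h$ be the unit vector in the direction of $\nabla\hat f(x_*)-\nabla\hat f(\Psi_T(x_*))$, or any unit vector if this difference vanishes. With $t:=\eta\operatorname{res}(x_*)$ let $v:=[\nabla\hat f(x_*+th)-\nabla\hat f(x_*)]/t$.
   - (d) Compute $(w,\zeta)$ by (4) from $x,v,\rho,T$.
   - (e) If $\|w-v\|\le\eta\le\operatorname{dist}(w,V)$, let $d_j:=\operatorname{dist}(w,V)$, $V:=V+\mathbb Rw$ and $A:=\{u\in A:(w,u)=\zeta\}$. Otherwise let $d_j:=\eta$.
3. Let $x^+$ be a point of smallest residual among $\Psi_T(x)$ and all points computed in (a).

*Output:* $x^+$. The cycle is called *successful* if $\operatorname{res}(x^+)\le\varepsilon\,(M^md_1\cdots d_m)^B$.

**Algorithm 2: First-order method for (P)**

*Input:* $x^0\in U$, $\tau$, $M$. Let $x:=x^0$ and $\ell:=1$, and repeat the following steps.

1. Replace $x$ by the output of Algorithm 1.
2. If the cycle was unsuccessful, let $\ell:=\max\{1,\ell-1\}$. If it was the $\ell$th consecutive successful cycle at level $\ell$, let $\ell:=\ell+1$.

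Both algorithms stop if they compute a residual that is zero. The accepted normals are linearly independent, so $A$ is always a translate of $V^\perp$.

An *evaluation* consists of at most one call of $\nabla\hat f$ and at most one call of $P$. Step (a) takes $B+1$ evaluations, and steps (c) and (d) take at most $3T+2$. Another $T+2$ are needed once per cycle. A cycle therefore costs between $N_\ell$ and $(1+9/\ell)N_\ell$ evaluations, where

$$N_\ell:=mB=M2^\ell\ell^3 .$$

### 3.2 Hyperplanes that almost contain the solution

From now on $C$ denotes constants that depend only on $L$, $\kappa$ and $\tau$. We call a quantity *small* if it is below $R/C$ for a sufficiently large such constant. For $R=\infty$ this is no restriction. We abbreviate

$$r(h):=H(\bar q+h)=h+c(b(h)),\qquad \psi(h):=J(\bar u+b(h))-J(\bar u).$$

The reciprocity relations (7) and (8) are the basis of the method.

**Lemma 1** *Let conditions 1)–3) of Assumption 1 hold. Then $\omega(t)\to0$ as $t\to0$. Moreover, let $0<t<R$, $s\in[0,1]$, $\|h\|_Q,\|h'\|_Q\le t$ and $\|a\|,\|a'\|\le t$. Then, with $C$ depending only on $L$,*

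$$\|b(sh)-sb(h)\|+\|r(sh)-sr(h)\|\le C\omega(t)t, \tag{5}$$

$$|2\psi(h)-(r(h),b(h))|\le C\omega(t)t^2, \tag{6}$$

$$|(r(h),b(h'))-(r(h'),b(h))|\le C\big(\|h-h'\|^2+\omega(t)t^2\big), \tag{7}$$

$$|(c(a),a')-(c(a'),a)|\le C\big(\|a-a'\|^2+\omega(t)t^2\big). \tag{8}$$

*Proof* The remainder of $P$ is $o(\|h\|_Q)$ because the unit ball of $Q$ is relatively compact in $U$.

For the remainder of $\nabla\hat f$, fix $\delta>0$. Choose a finite-dimensional subspace $X$ with $\operatorname{dist}(v,X)\le\delta$ whenever $\|v\|_Q\le L$. For $e\perp X$ consider

$$u\mapsto\hat f(u+e)-\hat f(u)=\int_0^1(\nabla\hat f(u+se),e)\,ds$$

on the open set where $u$ and $u+e$ belong to $\mathbb B_R(\bar u)$. This function has Lipschitz constant at most $\delta\|e\|$. Its gradient therefore satisfies $\|\nabla\hat f(u+e)-\nabla\hat f(u)\|\le\delta\|e\|$. It follows that $\|c(a)-c(\Pi_Xa)\|\le\delta\|a\|$, and the same bound holds for $D$. The difference quotients of $c$ converge uniformly on the unit ball of $X$. Hence $\limsup_{a\to0}\|c(a)-D(a)\|/\|a\|\le2\delta$, and $\omega(t)\to0$ follows.

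Up to errors of norm $C\omega(t)\|h\|_Q$, the vectors $b(h)$ and $r(h)$ equal $P'(h)$ and $h+D(P'(h))$. Both expressions are positively homogeneous, which gives (5).

For $u=P(q)$ and $u'=P(q')$ we have $(q',u-u')\le g(u)-g(u')\le(q,u-u')$ by (1). Together with the Lipschitz continuity of $\nabla\hat f$ this yields the trapezoidal rule

$$\big|2\psi(h)-2\psi(h')-\big(r(h)+r(h'),\,b(h)-b(h')\big)\big|\le(1+L)\|h-h'\|^2. \tag{9}$$

The curve $\beta(s):=b(sh)$ has Lipschitz constant at most $t$. By (9), the function $s\mapsto\psi(sh)$ is Lipschitz with derivative $(r(sh),\dot\beta(s))$ almost everywhere. We use (5), integrate by parts, and use (5) again. With errors bounded by $C\omega(t)t^2$ this gives

$$\psi(h)\approx\int_0^1s\,(r(h),\dot\beta(s))\,ds=(r(h),b(h))-\int_0^1(r(h),b(sh))\,ds\approx\tfrac12(r(h),b(h)).$$

This is (6). Inserting (6) for $h$ and $h'$ into (9) gives (7).

Finally, replace $b$, $r$ and $\psi$ by the identity, by $c$, and by $a\mapsto\hat f(\bar u+a)-\hat f(\bar u)-(\nabla\hat f(\bar u),a)$. These maps satisfy (5) and (9) on the ball of radius $t$ in $U$. The same argument therefore proves (8). ∎

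**Lemma 2** *Let conditions 1)–3) of Assumption 1 hold. If $\hat f$ is convex, then 4) holds with $\kappa=1+L$. If $J(u)\ge J(\bar u)+\mu\|u-\bar u\|^2$ near $\bar u$ for some $\mu>0$, then 4) holds for some $\kappa$ after decreasing $R$.*

*Proof* In the convex case, (1) gives $(r(h),b(h))\ge\|b(h)\|^2$. Hence $\|h\|\le\|r(h)\|+L\|b(h)\|\le(1+L)\|r(h)\|$.

In the second case, suppose that there are $h_n\ne0$ with $t_n:=\|h_n\|\to0$ and $\|r(h_n)\|=o(t_n)$. Put $h_n':=h_n-r(h_n)=-c(b(h_n))$. Then $\|h_n'\|_Q\le Lt_n$ and $\|h_n'-h_n\|=o(t_n)$, so $\|r(h_n')\|=o(t_n)$. By (6),

$$\mu\|b(h_n')\|^2\le\psi(h_n')=o(t_n^2).$$

Thus $h_n'=r(h_n')-c(b(h_n'))$ has norm $o(t_n)$, a contradiction. ∎

Under Assumption 1 the residual is equivalent to the error. If $\|x-\bar u\|$ is small, then

$$\operatorname{res}(x)\le(1+L)\|x-\bar u\|,\qquad \|x-\bar u\|\le(1+\kappa L)\operatorname{res}(x). \tag{10}$$

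The first inequality follows from $\|\Phi(x)-\bar u\|\le L\|x-\bar u\|$. For the second, note that $q=-\nabla\hat f(x)$ satisfies $H(q)=\nabla\hat f(\Phi(x))-\nabla\hat f(x)$. Hence $\|\Phi(x)-\bar u\|\le\|q-\bar q\|\le\kappa L\operatorname{res}(x)$.

The next proof uses the merit function of Ouyang and Milzarek [11].

**Lemma 3** *Let Assumption 1 hold. There is $\lambda\in(0,1)$, depending only on $L,\kappa,\tau$, such that the following holds. If $\|z_0-\bar q\|$ is small, then the iterates (3) satisfy*

$$\|z_i-\bar q\|\le C\lambda^i\|z_0-\bar q\|.$$

*If in addition $z_0-\bar q\in Q$, then $\|z_i-\bar q\|_Q\le C\|z_0-\bar q\|_Q$.*

*Proof* Let $E(z):=J(P(z))-J(\bar u)+\frac\tau{2L}\|H(z)\|^2$. For $z\in\mathbb B_R(\bar q)$ we have

$$0\le J(P(z))-J(\bar u)\le(H(z),P(z)-\bar u)+\tfrac L2\|P(z)-\bar u\|^2.$$

By condition 4), the quantities $E(z)$, $\|H(z)\|^2$ and $\|z-\bar q\|^2$ therefore agree up to factors $C$ on this ball.

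Let $z$ and $z^+:=z-\tau H(z)$ lie in the ball, and put $e:=P(z^+)-P(z)$. Then $\|e\|^2\le-\tau(H(z),e)$ by (1). Since $z^+\in\partial g(P(z^+))$ and $(1-\tau)/\tau\ge L$,

$$J(P(z^+))-J(P(z))\le(1-\tau)(H(z),e)+\tfrac L2\|e\|^2\le-\tfrac L2\|e\|^2.$$

Moreover, $H(z^+)=(1-\tau)H(z)+\nabla\hat f(P(z^+))-\nabla\hat f(P(z))$. Convexity of the squared norm gives

$$\|H(z^+)\|^2\le(1-\tau)\|H(z)\|^2+\tfrac{L^2}\tau\|e\|^2.$$

Consequently $E(z^+)\le E(z)-\frac{\tau^2}{2L}\|H(z)\|^2\le\lambda^2E(z)$. Since $\|z^+-\bar q\|\le2\|z-\bar q\|$, induction shows that all iterates stay in the ball and satisfy the first estimate.

The second estimate follows from the first and from

$$\|z_{i+1}-\bar q\|_Q\le(1-\tau)\|z_i-\bar q\|_Q+\tau L\|z_i-\bar q\|.\qquad∎$$

In particular, if $\|x-\bar u\|$ is small, then

$$\|\Psi_T(x)-\bar u\|+\operatorname{res}(\Psi_T(x))\le C\lambda^T\operatorname{res}(x). \tag{11}$$

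**Lemma 4** *Let Assumption 1 hold. Let $\|x-\bar u\|$ and $\rho$ be small, let $\varepsilon:=\operatorname{res}(x)\le\rho$, and let $\|v\|_Q\le L$. Then the pair (4) satisfies*

$$\|w-v\|\le C\lambda^T+CT\Big(\frac\varepsilon\rho+\omega(C\rho)\Big),\qquad |(w,\bar u)-\zeta|\le CT\Big(\frac{\varepsilon^2}\rho+\rho\,\omega(C\rho)\Big).$$

*Proof* By (10) we have $\|q-\bar q\|_Q\le C\varepsilon$. By Lemma 3, the vectors $h_i:=z_i-\bar q$ and $h_i':=z_i'-\bar q$ have $Q$-norm at most $C\rho$. They also satisfy $\|h_i'-h_i/2\|\le C\varepsilon$. We apply (7) to $h_i/2$ and $h_i'$, and use (5) with $s=1/2$. This yields

$$|(r(h_i),b(h_i'))-(r(h_i'),b(h_i))|\le C\big(\varepsilon^2+\rho^2\omega(C\rho)\big).$$

The expression inside the absolute value equals

$$(H(z_i),P(z_i'))-(H(z_i'),P(z_i))-(H(z_i)-H(z_i'),\bar u).$$

Summation over $i$ proves the second estimate.

From (5) we also obtain $\|H(z_i)-2H(z_i')\|\le C(\varepsilon+\rho\,\omega(C\rho))$. Hence $\rho w$ differs by at most $CT(\varepsilon+\rho\,\omega(C\rho))$ from

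$$\tau\sum_{i=0}^{T-1}H(z_i)=z_0-z_T=\rho v+(q-\bar q)-(z_T-\bar q).$$

Since $\|z_T-\bar q\|\le C\lambda^T\rho$, the first estimate follows. ∎

In finite dimensions, Lemma 4 already yields an order above one.

**Corollary 1** *Let Assumption 1 hold with $U=Q=\mathbb R^n$, and let $\omega(t)=O(t^\theta)$ for some $\theta\in(0,1]$. Let $T:=\lceil C\log(n+1)\rceil$ with $C$ sufficiently large. Given $x\neq\bar u$ near $\bar u$, compute (4) for the $n$ coordinate directions with $\rho:=\operatorname{res}(x)^{2/(2+\theta)}$. Then the $n$ hyperplanes meet in one point $x^+$, and*

$$\|x^+-\bar u\|=O\big(\|x-\bar u\|^{1+\theta/(2+\theta)}\big)\qquad\text{as }x\to\bar u.$$

*This step takes at most $2nT+1$ evaluations.*

*Proof* For $x$ close to $\bar u$, Lemma 4 shows that each normal is within $1/(2\sqrt n)$ of its coordinate vector. The matrix of normals therefore has an inverse of norm at most $2$. The claim follows from (10), the second estimate of Lemma 4, and $\varepsilon^2/\rho=\rho^{1+\theta}=\varepsilon^{1+\theta/(2+\theta)}$. ∎

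### 3.3 Convergence results

We first analyze a single cycle.

**Lemma 5** *Let Assumption 1 hold. There are $M_0$ and $C_1$, depending only on $L,\kappa,\tau$, with the following properties. Let $M\ge M_0$ and $\ell\ge1$. Let the input of Algorithm 1 satisfy $\|x-\bar u\|\le(1+\kappa L)\varepsilon$, and let $\varepsilon+\sqrt\varepsilon$ be small. Then the cycle either stops at $\bar u$, or the following statements hold.*

1) *We have $\operatorname{res}(x^+)\le\varepsilon/2$ and $\|x^+-\bar u\|\le(1+\kappa L)\operatorname{res}(x^+)$.*
2) *If $\varepsilon\le1$ and the cycle is successful, then*
$$\operatorname{res}(x^+)\le\varepsilon\,\big(CM\sigma^{1-1/\ell}\big)^{N_\ell},\qquad \sigma:=\min\big\{1,\ \delta_{\lfloor m/\ell\rfloor}(\mathcal K_{C_1\sqrt\varepsilon})+2\eta\big\}.$$
3) *If $S\sqrt\varepsilon\le1$ and $\omega(C_1\sqrt\varepsilon)\le S^{-2}$, then the cycle is successful.*

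*Proof* We choose $M_0$ so large that

$$C\le M\le1/\eta,\qquad C\lambda^T\le\eta,\qquad CT\le\eta^{-2}$$

hold for all $\ell\ge1$ and for the finitely many constants $C$ that occur below. This is possible because $\lambda^T/\eta=M(2\lambda^M)^{\ell^2}$ and $T\eta^2\le1/M$.

**Proof of 1):** The points of step (a) lie within $\rho\le\sqrt\varepsilon$ of $x$. By (10) and Lemma 3, the points used in step (c) lie within $C(\varepsilon+\sqrt\varepsilon)$ of $\bar u$ or $\bar q$. Hence $\|v\|_Q\le L$, and the same bound applies to the points used in step (d). In particular, (10) applies wherever a residual is computed, so a residual can vanish only at $\bar u$. Both claims now follow from (10) and (11).

For $\varepsilon\le1$ we also obtain $v\in\mathcal K_{C_1\sqrt\varepsilon}$ if $C_1$ is large enough.

**Proof of 2):** Let $w_1,\dots,w_{m'}$ be the accepted normals, and put $n:=\lfloor m/\ell\rfloor$. Each $w_i$ is within $\eta$ of $\mathcal K_{C_1\sqrt\varepsilon}$ and has norm at most $L+1$. Hence there is a subspace $X$ with $\dim X\le n$ such that

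$$\|\Pi_Xw_i\|\le L+1,\qquad \|w_i-\Pi_Xw_i\|\le(L+1)\sigma.$$

The product of the numbers $d_j$ that belong to accepted normals equals the volume $\|w_1\wedge\dots\wedge w_{m'}\|$. Split each $w_i$ into its two components and expand the exterior product into $2^{m'}$ terms. Terms with more than $n$ factors from $X$ vanish. By Hadamard's inequality, every other term has norm at most $(L+1)^{m'}\sigma^{m'-n}$.

The remaining $m-m'$ numbers $d_j$ equal $\eta\le\sigma$. Therefore

$$d_1\cdots d_m\le(2L+2)^m\sigma^{m-n}\le\big((2L+2)\,\sigma^{1-1/\ell}\big)^m.$$

The claim follows from the definition of success.

**Proof of 3):** Here $\rho=S\varepsilon\le\sqrt\varepsilon$. If $C_1$ is large enough, then every value of $\omega$ used below is at most $S^{-2}$. In each pass through step 2, Lemma 4 gives

$$\|w-v\|\le\eta,\qquad |(w,\bar u)-\zeta|\le\xi:=\eta^{-2}\varepsilon/S. \tag{12}$$

*Accuracy of $A$.* Let $\Delta:=\operatorname{dist}(\bar u,A)$. Suppose that a new hyperplane is accepted. The point $\Pi_A\bar u$ violates its equation by at most $(L+1)\Delta+\xi$. Moving along $w-\Pi_Vw$ removes this violation and preserves the earlier equations. The length of this move is at most $((L+1)\Delta+\xi)/\eta$.

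Thus each acceptance increases $\Delta+\xi$ by a factor of at most $1+(L+1)/\eta\le\eta^{-2}$. Since $mB\ge2m+3$, we have throughout the cycle

$$\Delta\le\eta^{-2m}\xi\le\eta^{mB+1}\varepsilon. \tag{13}$$

*The projection onto the ball is inactive.* We have $\|\Pi_Au-\bar u\|\le\|u-\bar u\|+\Delta$ and $\|\Phi(x_i)-\bar u\|\le L\|x_i-\bar u\|$. A cycle contains at most $2mB$ projections onto $A$. By induction, all of them produce points within $C(L+1)^{2mB}\varepsilon\le S\varepsilon$ of $x$. Hence $\Pi=\Pi_A$ in every step.

If some point $x_i$ has residual at most $\eta^{mB}\varepsilon$, then the cycle is successful, because $d_j\ge\eta$ for all $j$. By (13) we may therefore assume

$$\Delta\le\eta\operatorname{res}(x_i) \tag{14}$$

for all points $x_i$ and all sets $A$ that occur in the cycle.

*The slowest step is controlled by $d_j$.* Fix $j$, and let $A$ and $V$ be the sets used in step (a) of this pass. Write $r_*:=\operatorname{res}(x_*)$ and $a:=x_*-\bar u$, so that $\|a\|\le Cr_*$. Let $\vartheta$ be the maximal ratio in step (b). By (10) and (14),

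$$\vartheta r_*=\operatorname{res}(\Pi_A\Phi(x_*))\le C\big(\|c(a)\|+\eta r_*\big).$$

The choice of $h$ and (11) give

$$\|c(a)\|\le(c(a),h)+2L\|\Psi_T(x_*)-\bar u\|\le(c(a),h)+C\eta r_*.$$

Next we apply (8) with $a'=a+th$. Both $a$ and $a'$ have norm at most $Cr_*$, and $r_*\le C\rho$. The left-hand side of (8) equals $t\,|(c(a),h)-(v,a)|$. Dividing by $t=\eta r_*$ and using $S^{-2}\le\eta^2$ and (12), we find

$$(c(a),h)\le(v,a)+C\eta r_*\le(w,a)+C\eta r_*.$$

Finally, $x_*\in A$. The vector $x_*-\Pi_A\bar u$ is therefore orthogonal to $V$, has norm at most $\|a\|$, and is at distance $\Delta$ from $a$. By (12) we have $d_j=\max\{\eta,\operatorname{dist}(w,V)\}$. Hence

$$(w,a)\le\operatorname{dist}(w,V)\|a\|+(L+1)\Delta\le Cd_jr_*.$$

The last four estimates together give $\vartheta\le Cd_j$.

By (10) and (14), the initial projection in step (a) increases the residual by at most a factor $C$. Pass $j$ thus multiplies the residual by at most $C(Cd_j)^B\le(Md_j)^B$. Taking the product over $j$ shows that the cycle is successful. ∎

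We can now prove the main result. Let $x^k$ be the current iterate of Algorithm 2 after $k$ evaluations, and put $q^k:=-\nabla\hat f(x^k)$ and $u^k:=P(q^k)$. Note that $\varphi(u^k)<\infty$ and $\|u^k-\bar u\|\le\|q^k-\bar q\|_Q$.

**Theorem 1** *Let Assumption 1 hold, let $0<\tau\le1/(1+L)$, and let $M\ge M_0$ with $M_0=M_0(L,\kappa,\tau)$ from Lemma 5. There is $\varepsilon_0>0$, with $\varepsilon_0=\infty$ if $R=\infty$, such that for $\|x^0-\bar u\|<\varepsilon_0$ Algorithm 2 either stops at $\bar u$ or has the following properties.*

1) *The convergence is r-superlinear in the number of evaluations, that is, $\|q^k-\bar q\|_Q^{1/k}\to0$.*
2) *If (2) holds, then*
$$\|u^k-\bar u\|\le\|q^k-\bar q\|_Q\le k^{-(p-o(1))k}\qquad\text{as }k\to\infty.$$

*Proof* By (10) and part 1) of Lemma 5, that lemma applies to every cycle if $\varepsilon_0$ is chosen appropriately. Suppose that the algorithm does not stop. Each cycle at least halves the residual, and $\|q^k-\bar q\|_Q\le C\operatorname{res}(x^k)$. It therefore suffices to estimate $\operatorname{res}(x^k)$.

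The rule for changing the level has the following consequence.

(∗) If, from some moment on, all cycles of level at most $\Lambda+1$ are successful, then from that moment on at most $\ell$ cycles are performed at each level $\ell\le\Lambda$.

Since $\varepsilon\to0$ and $\omega(t)\to0$, part 3) of Lemma 5 shows that (∗) applies to every fixed $\Lambda$. Hence the levels tend to infinity.

We charge an unsuccessful cycle of level $\ell\ge2$ to the $\ell-1$ successful cycles that caused the most recent increase from $\ell-1$ to $\ell$. No such group is charged twice, because the failure lowers the level to $\ell-1$. Since $N_\ell\le16N_{\ell-1}$, the unsuccessful cycle costs $O(1/\ell)$ times as much as its group. By the same comparison, the cycle in progress after $k$ evaluations costs $o(k)$. As the levels tend to infinity, we conclude that

$$\sum N_\ell=(1-o(1))\,k, \tag{15}$$

where the sum runs over the successful cycles completed within the first $k$ evaluations.

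**Proof of 1):** By Lemma 5, a successful cycle with $\varepsilon\le1$ lowers the logarithm of the residual by at least $N_\ell\Gamma$, where

$$\Gamma:=(1-1/\ell)\log(1/\sigma)-\log(CM).$$

No cycle increases the residual. The sets $\mathcal K_t$ lie in a fixed relatively compact set, so $\sigma\to0$ and $\Gamma\to\infty$ along the cycles. With (15) this gives $k^{-1}\log\operatorname{res}(x^k)\to-\infty$.

**Proof of 2):** Fix $0<\alpha<\alpha'<1$, let $k$ be large, and put $\Lambda:=\lfloor\alpha\log_2k\rfloor$. Call a cycle *late* if it starts after at least $k^{\alpha'}$ evaluations. The other cycles cost $O(k^{\alpha'})$ in total. By the proof of 1), every late cycle has $\varepsilon\le\exp(-k^{\alpha'})$.

For $\ell\le\Lambda+1$ we have $\log S=O(k^\alpha\log^5k)=o(k^{\alpha'})$. Since $\omega(t)\le c_0t^\theta$, all late cycles of these levels satisfy the conditions in part 3) of Lemma 5. By (∗), the late cycles of level at most $\Lambda$ cost $O(\Lambda^2N_\Lambda)=o(k)$. Thus (15) remains valid if the sum is restricted to late cycles of level greater than $\Lambda$.

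For these cycles $\lfloor m/\ell\rfloor\ge k^{\alpha-o(1)}$, while $\eta$ and $\varepsilon$ decay faster than every power of $k$. Hence (2) gives $\sigma\le k^{-\alpha p+o(1)}$, and so $\Gamma\ge(\alpha p-o(1))\log k$, uniformly over these cycles. Consequently,

$$\log\operatorname{res}(x^k)\le-(\alpha p-o(1))\,k\log k.$$

Since $\alpha<1$ was arbitrary, the claim follows. ∎

**Remark 3** If $\hat f$ is convex and conditions 1)–3) hold with $R=\infty$, then Lemma 2 shows that Theorem 1 applies to every starting point.

### 3.4 Optimality of the exponent

The exponent $p$ cannot be improved, even for quadratic problems and even if the method knows $Q$. The proof adapts the classical resisting oracle with a tridiagonal matrix, cf. [9, 10]. We include it because we need one instance that is hard for all $k$.

**Theorem 2** *Let $p>0$, $U=\ell^2$, $\varphi=0$, and let $Q$ be given by the norm $\|v\|_Q^2=\sum_jj^{2p}v_j^2$. Consider a deterministic method that accesses $\hat f$ only through queries. Each query returns either the value and gradient at one point or one Hessian-vector product. Let $u^k$ be the approximation returned after $k$ queries.*

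*Then there is a convex quadratic $\hat f$ that satisfies Assumption 1 with $R=\infty$ and $L=1$, as well as $\omega\equiv0$ and $\delta_n(\mathcal K_t)\le n^{-p}$, such that*

$$\|u^k-\bar u\|\ge k^{-(p+o(1))k}\qquad\text{as }k\to\infty.$$

*Proof* Split the coordinates into consecutive blocks $U_i$ of dimension $3\cdot2^i$, $i\ge1$. With $\lambda_i:=(6\cdot2^i)^{-p}$ we have $\lambda_i\|v\|_Q\le\|v\|$ on $U_i$.

Given orthonormal vectors $e_{i,1},\dots,e_{i,2^i}\in U_i$, let $K_i$ have the matrix $\frac14\operatorname{tridiag}(-1,2,-1)$ with respect to them and vanish on their orthogonal complement. Then $0\le K_i\le I$. Put

$$K:=\sum_i\lambda_iK_i,\qquad \hat f(u):=\tfrac12(Ku,u)-\sum_i2^{-i}(e_{i,1},u).$$

Since $\|Ku\|_Q\le\|u\|$, this function satisfies Assumption 1 and the stated bounds on $\omega$ and $\delta_n$.

We fix the vectors $e_{i,1}$ in advance and choose the others during the run. Let $z^k$ be the point or direction of the $k$th query. Before answering it, we choose for each $i$ with $2^i>k$ a unit vector $e_{i,k+1}\in U_i$ orthogonal to

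$$e_{i,1},\dots,e_{i,k},\qquad z^1,\dots,z^k,\qquad u^0,\dots,u^{k-1}.$$

This is possible because $3k<\dim U_i$. All vectors chosen later are orthogonal to $z^k$ as well. Hence $Kz^k$, and with it the answer, is determined by the vectors chosen so far.

Given $k$, let $i$ satisfy $k+2\le2^i<2(k+2)$. The components $\xi_j:=(\bar u,e_{i,j})$ solve

$$(1+\lambda_i/2)\,\xi_j=2^{-i}\mathbf 1_{\{j=1\}}+\tfrac{\lambda_i}4(\xi_{j-1}+\xi_{j+1}),\qquad \xi_0=\xi_{2^i+1}=0.$$

The system matrix is an M-matrix, so all $\xi_j$ are nonnegative. It follows that $\xi_1\ge\frac23\,2^{-i}$ and $\xi_{j+1}\ge\lambda_i\xi_j/6$ for $j<2^i$. Since $u^k\perp e_{i,k+2}$, we obtain

$$\|u^k-\bar u\|\ge\xi_{k+2}\ge\tfrac23\,2^{-i}(\lambda_i/6)^{k+1}=k^{-(p+o(1))k}.\qquad∎$$

## 4 Application to PDE-constrained optimal control

We consider the model problem of [8, Section 4.2] with constant control bounds and add a penalized state constraint. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, let $\Omega_{\rm obs}\subset\Omega$ be measurable, and let $I:=(0,t_f)$. The problem is

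$$\min_u\ \frac12\|y-y_d\|^2_{L^2(I\times\Omega_{\rm obs})}+\frac\nu2\|\max(0,y-y_b)\|^2_{L^2(I\times\Omega)}+\sum_{i=1}^N\Big(\frac{\alpha_i}2\|u_i\|^2_{L^2(I)}+\beta_i\|u_i\|_{L^1(I)}\Big) \tag{OCP}$$

subject to $a_i\le u_i\le b_i$ and

$$y_t-\Delta y=\sum_{i=1}^Ng_i(x)u_i(t)\ \text{ in }I\times\Omega,\qquad y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=y_0.$$

Here $\alpha_i>0$, $\beta_i\ge0$, $\nu\ge0$ and $a_i\le b_i$ are real numbers. The data satisfy $g_i,y_0\in L^2(\Omega)$ and $y_d,y_b\in L^2(I\times\Omega)$.

We equip $U:=L^2(I)^N$ with the norm $\|u\|^2=\sum_i\alpha_i\|u_i\|_{L^2(I)}^2$ and let $\hat f$ be the sum of the first two terms. Then (OCP) is a strongly convex instance of (P) with $\gamma=1$. We denote its solution by $\bar u$ and the optimal state by $\bar y$.

By [8, Lemma 3], $P$ acts pointwise on the $i$th component, by soft thresholding at $\beta_i/\alpha_i$ followed by projection onto $[a_i,b_i]$. This scalar function is piecewise affine with a finite set $Z_i$ of kinks.

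For the explicit rates we assume that there are $c_1,\mu>0$ such that, for all $s\in(0,1]$,

$$|\{0<|\bar q_i-z|<s\}|\le c_1s^\mu\ \ (z\in Z_i,\ 1\le i\le N),\qquad \nu\,|\{0<|\bar y-y_b|<s\}|\le c_1s^\mu. \tag{16}$$

Conditions of this type also give semismoothness of positive order, cf. [15]. They allow the sets $\{\bar q_i=z\}$ and $\{\bar y=y_b\}$ to have positive measure. In that case $P$ and $\nabla\hat f$ need not be differentiable at the solution.

**Theorem 3** *Apply Algorithm 2 to (OCP) with $\tau$ and $M$ as in Theorem 1 and with any $x^0\in U$. Unless the algorithm stops at $\bar u$, the following statements hold.*

1) *All controls $u^k$ are feasible, and $\|u^k-\bar u\|_{L^\infty(I)^N}^{1/k}\to0$.*
2) *If (16) holds, then $\|u^k-\bar u\|_{L^\infty(I)^N}\le k^{-(1-o(1))k}$.*
3) *If (16) holds, and if $\nu=0$ or $|\{\bar y=y_b\}|=0$, then $\|u^k-\bar u\|_{L^\infty(I)^N}\le k^{-(2-o(1))k}$.*

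*Proof* **Proof of 1):** Let $G:U\to L^2(I\times\Omega)$ be the linear part of the control-to-state map, and let $\chi$ be the indicator function of $I\times\Omega_{\rm obs}$. Then

$$\nabla\hat f(u)=G^*\big[\chi\,(y(u)-y_d)+\nu\max(0,y(u)-y_b)\big].$$

For zero initial data, the standard energy estimate bounds the solution of the heat equation in $H^1(I;L^2(\Omega))\cap L^\infty(I;H_0^1(\Omega))$ by the $L^2$-norm of the source. Hence $G$ is bounded from $U$ to $L^6(I\times\Omega)$.

Moreover, $(G^*f)_i(t)=\alpha_i^{-1}\int_\Omega g_i\,\phi(t)\,dx$, where $\phi$ solves the backward heat equation with source $f$ and zero terminal value. Thus $G^*$ is bounded from $L^2(I\times\Omega)$ to $Q:=H^1(I)^N$. After scaling the norm of $Q$, conditions 1) and 2) of Assumption 1 hold with $R=\infty$.

Superposition with a continuous piecewise affine function with finitely many kinks is Lipschitz continuous on $L^2$. By dominated convergence it is also directionally differentiable. Compositions of maps with these two properties retain them, so 3) holds. Condition 4) follows from Lemma 2.

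The claim now follows from Theorem 1, since $Q\hookrightarrow L^\infty(I)^N$ and $P$ is pointwise nonexpansive.

**Proof of 2):** Let $\pi$ be a continuous piecewise affine function with finite kink set $Z$. Let $\bar w$ satisfy $|\{0<|\bar w-z|<s\}|=O(s^\mu)$ for all $z\in Z$, and let $\|h\|_{L^6}\le t\le1$. The remainder

$$\pi(\bar w+h)-\pi(\bar w)-\pi'(\bar w;h)$$

is pointwise $O(|h|)$ and vanishes outside the set

$$E:=\{|h|\ge\sqrt t\}\cup\bigcup_{z\in Z}\{0<|\bar w-z|<\sqrt t\}.$$

Chebyshev's inequality gives $|E|=O(t^3+t^{\mu/2})$. By Hölder's inequality, the $L^2$-norm of the remainder is $O(t|E|^{1/3})=O(t^{1+\theta})$, where $\theta:=\min\{1,\mu/6\}$.

We apply this to the components of $P$, using $Q\hookrightarrow L^6(I)^N$. If $\nu>0$, we also apply it to $\pi=\max(0,\cdot)$ with $\bar w=\bar y-y_b$ and $h=Ga$. This gives $\omega(t)=O(t^\theta)$.

Piecewise constant approximation shows that the unit ball of $Q$ has widths $O(1/n)$. Thus (2) holds with $p=1$, and Theorem 1 applies.

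**Proof of 3):** The singular values of $G^*$ are $O(1/n)$, since $G^*$ maps boundedly into $Q$. Those of

$$K:=G^*\big(\chi+\nu\mathbf 1_{\{\bar y>y_b\}}\big)G$$

are therefore $O(n^{-2})$. If $\nu=0$, then $K$ is the Hessian of $\hat f$, and (2) holds with $p=2$.

Now let $\nu>0$ and $|\{\bar y=y_b\}|=0$. For $u,u'\in\mathbb B_t(\bar u)$ the function

$$\max(0,y(u)-y_b)-\max(0,y(u')-y_b)-\mathbf 1_{\{\bar y>y_b\}}G(u-u')$$

is bounded in modulus by $|G(u-u')|$. It vanishes outside

$$\{|\bar y-y_b|<\sqrt t\}\cup\{|G(u-\bar u)|\ge\sqrt t\}\cup\{|G(u'-\bar u)|\ge\sqrt t\},$$

and this set has measure $O(t^{\mu/2}+t^3)$. Hölder's inequality yields

$$\|\nabla\hat f(u)-\nabla\hat f(u')-K(u-u')\|=O(t^\theta)\,\|u-u'\|.$$

Hence $\delta_n(\mathcal K_t)=O(n^{-2}+t^\theta)$, and (2) again holds with $p=2$. ∎

## 5 Conclusions

We have considered solutions of (P) with quadratic growth for which the gradient is Lipschitz continuous into a compactly embedded space. Directional differentiability of the gradient and the proximal map then suffices for local r-superlinear convergence per evaluation. Under the Hölder and decay conditions (2), the number of evaluations matches, to leading order, the deterministic worst-case lower bound for unconstrained quadratic problems.

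These results are asymptotic and assume exact arithmetic. Unlike [8], they do not give q-superlinear convergence. The lower bound concerns the whole problem class and not the particular problem (OCP). The parameters of Algorithm 1 were chosen for the analysis, and we have not tested the method numerically. Whether the relations (7) and (8) lead to a competitive implementation remains open.
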